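# A note on almost commuting quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yuan proved that if the maximum of several diagonal quadratic forms is nonnegative, then some convex combination of them is positive semi-definite. They obtained the same conclusion for three arbitrary forms whose two-fold direct sums have a nonnegative maximum. We determine how far these two results extend. Let $C_1,\dots,C_r$ be real symmetric $n\times n$ matrices whose pairwise commutators have spectral norm at most $\delta$. If $\max_i x^TC_ix\ge0$ for all $x$, some convex combination has least eigenvalue at least $-20\sqrt\delta$, whatever $n$, $r$ and the norms of the matrices are. If the hypothesis holds for the $p$-fold direct sums and $r\ge16p^2$, the worst error over all dimensions is, up to absolute constants,
$$\sqrt\delta\,\min\Big\{1,\ p^{-1}\sqrt{\ln(r/p^2)}\Big\}.$$
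When $r$ is unrestricted, the best coefficient of $\sqrt\delta$ is at least $\sqrt2$ for every $p$, and it tends to $\sqrt2$ as $p\to\infty$.

**Key words.** quadratic forms – convex combination – almost commuting matrices – joint numerical range

## 1. Introduction

Let $C_1,\dots,C_r\in\mathbb R^{n\times n}$ be symmetric and let $p$ be a positive integer. Consider the condition
$$\max_{1\le i\le r}\operatorname{tr}(Y^TC_iY)\ge0\qquad\text{for all }Y\in\mathbb R^{n\times p}.\tag{H$_p$}$$
It says that the forms of the $p$-fold direct sums $C_i\oplus\dots\oplus C_i$ have a nonnegative maximum. It certainly holds if a convex combination of the $C_i$ is positive semi-definite. The following converses are due to Yuan [18] and to Chen and Yuan [5, Theorems 2 and 5].

**Theorem 1.** *Condition* (H$_p$) *implies that some convex combination of $C_1,\dots,C_r$ is positive semi-definite in each of these cases:*

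(i) *$r=2$ and $p=1$;*

(ii) *all $C_i$ are diagonal and $p=1$;*

(iii) *$r=3$ and $p=2$.*

Such results concern the exactness of semi-definite relaxation. The problem
$$\min\Big\{\max_i\operatorname{tr}(C_iX)\ \Big|\ X\succeq0,\ \operatorname{tr}X=1,\ \operatorname{rank}X\le p\Big\}\tag{1}$$
becomes convex when the rank constraint is dropped. In the cases of Theorem 1 this does not change its value.

The converse fails for $r=3$ and $p=1$ [5, 6]. Extensions under assumptions on the linear span of the matrices are given by Haeser [9] and by Song and Xia [17]. The rank bound of Barvinok [3] and Pataki [14] extends (iii) to all $r<(p+1)(p+2)/2$. For larger $r$ there are approximate rank reduction theorems, such as that of So, Ye and Zhang [16]. Their errors scale with the size of the matrices and do not vanish in case (ii).

Case (ii) is really a statement about commuting matrices, whose joint numerical range is well known to be convex (see [13]). One may try to perturb it by moving to a nearby commuting family. Two Hermitian matrices with commutator of norm $\delta$ are within $O(\sqrt\delta)$ of a commuting pair, as shown by Kachkovskiy and Safarov [10]. For three Hermitian matrices, however, no dimension-free approximation exists [7]. Approximate common eigenvectors do exist for almost commuting contractions [11], but with a tolerance that depends on their number. We know of no earlier bound in terms of commutators that is uniform in the number of forms.

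Let $\Gamma(r,p)$ be the least constant with the following property. For every $n$ and $\delta$, if $C_1,\dots,C_r$ satisfy (H$_p$) and
$$\|C_iC_j-C_jC_i\|\le\delta\qquad(1\le i,j\le r),\tag{2}$$
then some convex combination $C$ satisfies $C\succeq-\Gamma(r,p)\sqrt\delta\,I$. The power $\sqrt\delta$ is forced by scaling. Equivalently, $\Gamma(r,p)\sqrt\delta$ is the supremum of the relaxation gap of (1) under (2).

We first construct examples that bound $\Gamma$ from below. Next we prove that $\Gamma(r,p)\le20$ for all $r$ and $p$. Two further upper bounds then show that the examples have the right order for all $r\ge16p^2$, and that they give the exact limit of $\sup_r\Gamma(r,p)$ as $p\to\infty$. These conclusions are collected in Theorem 4. We end with a consequence for joint numerical ranges.

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector. Further, $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$, $\|Y\|_F^2=\langle Y,Y\rangle$ and $[A,B]=AB-BA$. The positive and negative parts of a symmetric matrix are $A_\pm\succeq0$, so that $A=A_+-A_-$. The convex hull of the $C_i$ is $\mathcal C$, and $\mathcal D=\{X\succeq0\mid\operatorname{tr}X=1\}$.

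## 2. Results and their proofs

We begin with the examples. Two of them use the following observation.

**Lemma 1.** *Let $B_1,\dots,B_r$ be symmetric, with $\operatorname{tr}B_i=0$ and $\|B_i\|\le1$. If $\max_i\operatorname{tr}(B_iX)\ge\beta$ for every $X\in\mathcal D$ of rank at most $p$, then $\Gamma(r,p)\ge\beta/\sqrt2$.*

*Proof.* The matrices $C_i=B_i-\beta I$ satisfy (H$_p$), and (2) holds with $\delta=2$. The eigenvalues of any convex combination have mean $-\beta$. □

Since matrices may be repeated, $\Gamma(r,p)$ is nondecreasing in $r$.

We also need the $\varepsilon$-net theorem for half-spaces [12, Theorem 10.2.4]. Let $\mu$ be a Borel probability measure on a closed set $\mathcal B\subset\mathbb R^d$, and let $0<\varepsilon\le1/2$. The theorem gives a subset of $\mathcal B$ with $O(d\varepsilon^{-1}\ln\varepsilon^{-1})$ points that meets every closed half-space of measure at least $\varepsilon$. The implied constant is absolute. Our use of it is a variant of Gluskin's random polytopes [8].

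**Theorem 2.** (i) *There is an absolute constant $c>0$ such that, for $r\ge16p^2$,*
$$\Gamma(r,p)\ge c\min\Big\{1,\ p^{-1}\sqrt{\ln(r/p^2)}\Big\}.$$

(ii) *Let $0<\varepsilon<1/2$ and $n>p/\varepsilon$. There is a finite family of symmetric $n\times n$ matrices satisfying* (H$_p$) *and* (2) *with $\delta=1/2$, such that every convex combination has at least $n-p/\varepsilon$ eigenvalues not exceeding $-(1-2\varepsilon)\sqrt{2\delta}$. Consequently $\sup_r\Gamma(r,p)\ge\sqrt2$.*

*Proof.* (i) First let $n$ be the power of two with $2p\le n<4p$. Form all tensor products of order $n$ of the matrices
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
These products are orthogonal matrices, each symmetric or skew-symmetric, and they form an orthogonal basis of $\mathbb R^{n\times n}$. The symmetric ones other than $I$ have trace zero, and there are $n(n+1)/2-1<8p^2$ of them. If $X\in\mathcal D$ has rank at most $p$, summing over these matrices gives
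$$\sum_B(\operatorname{tr}BX)^2=n\|X\|_F^2-1\ge n/p-1\ge1.$$
Lemma 1, applied to the matrices $\pm B$, yields
$$\Gamma(r,p)\ge\frac1{4p}\qquad(r\ge16p^2).\tag{3}$$

To gain the logarithm, let $n=2p$. Let $G$ be a standard Gaussian vector in the space of traceless symmetric $n\times n$ matrices, which has dimension less than $3p^2$. By the standard norm estimate for Gaussian matrices, $\Pr(\|G\|\le K\sqrt n)\ge1/2$ for an absolute constant $K$. Let $\mu$ be the law of $G$ conditioned on $\|G\|\le(K+1)\sqrt n$.

Fix $0<s\le n$ and $X\in\mathcal D$ of rank at most $p$. Choose an orthogonal projection $P$ of rank $p$ with $PX=X$, and put $U=(2P-I)/\sqrt n$. Then
$$\operatorname{tr}U=0,\qquad\|U\|_F=1,\qquad\|U\|=\operatorname{tr}(UX)=n^{-1/2}.$$
By symmetry, the set $\mathcal E=\{B\mid\|B\|\le K\sqrt n,\ \operatorname{tr}(BX)\ge0\}$ has Gaussian measure at least $1/4$. The likelihood ratio of a shift by $sU$ has second moment $e^{s^2}$. The Cauchy–Schwarz inequality therefore gives $\Pr(G\in\mathcal E+sU)\ge e^{-s^2}/16$. Every $B\in\mathcal E+sU$ has $\|B\|\le(K+1)\sqrt n$ and $\operatorname{tr}(BX)\ge s/\sqrt n$. Hence
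$$\mu\{B\mid\operatorname{tr}(BX)\ge s/\sqrt n\}\ge e^{-s^2}/16.$$

By the $\varepsilon$-net theorem, there are at most $K_1p^2e^{2s^2}$ traceless symmetric matrices of norm at most $(K+1)\sqrt n$ that together meet all these half-spaces. Here $K_1\ge1$ is absolute. After scaling them, Lemma 1 gives
$$\Gamma(r,p)\ge\frac{s}{2\sqrt2\,(K+1)p}\qquad\text{if }r\ge K_1p^2e^{2s^2}.$$
If $r/p^2\ge K_1^2$, take $s=\min\{p,\frac12\sqrt{\ln(r/p^2)}\}$. Otherwise use (3).

(ii) Let $P_1,\dots,P_r$ be $\varepsilon$-dense, in the spectral norm, in the set of orthogonal projections of rank $p$. Put $C_i=P_i-(1-\varepsilon)I$. The columns of any $Y\in\mathbb R^{n\times p}$ lie in a subspace of dimension $p$, so (H$_p$) holds. Since $\|P_i-\frac12I\|=\frac12$, we have (2) with $\delta=1/2$. A convex combination of the $P_i$ is positive semi-definite with trace $p$, so at most $p/\varepsilon$ of its eigenvalues exceed $\varepsilon$. □

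*Remark 1.* For three forms, Chen and Yuan [5, Theorem 4] recover the conclusion of Theorem 1 by excusing one eigenvalue. By (ii), when $r$ is unrestricted, excusing any fixed number of eigenvalues does not bring the coefficient of $\sqrt\delta$ below $\sqrt2$.

We now show that these examples cannot be substantially improved. By scaling we may take $\delta=1$ in (2); the case $\delta=0$ follows by a limit. **From here through Lemma 6 we assume (H$_p$) and, in the proofs, $\delta=1$.** Then $\|[A,B]\|\le1$ for all $A,B\in\mathcal C$. The minimax theorem gives
$$\max_{C\in\mathcal C}\lambda_{\min}(C)=\min_{X\in\mathcal D}\max_i\operatorname{tr}(C_iX).\tag{4}$$
We therefore fix $X\in\mathcal D$ and bound $\max_i\operatorname{tr}(C_iX)$ from below.

The first step turns (H$_p$) into a statement about spectral subspaces.

**Lemma 2.** *There is a Borel map $A:\mathbb R^{n\times p}\to\mathcal C$ such that $A(Y)_-Y=0$ for all $Y$.*

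*Proof.* Fix $Y$. For $t$ in the unit simplex put
$$A_t=\sum_it_iC_i,\qquad W_t=(A_t)_-Y,\qquad h_i(t)=\langle W_t,C_iW_t\rangle.$$
By Brouwer's theorem, the map that sends $t$ to the Euclidean projection of $t+h(t)$ on the simplex has a fixed point. At this point $\sum_it_ih_i(t)=\max_ih_i(t)$, which is nonnegative by (H$_p$). On the other hand,
$$\sum_it_ih_i(t)=-\langle Y,(A_t)_-^3Y\rangle.$$
Hence $(A_t)_-Y=0$. The pairs $(Y,t)$ with this property form a closed set, so the lexicographically least such $t$ is a Borel function of $Y$. □

The next estimate is standard; compare [10, Section 2].

**Lemma 3.** *Let $f:\mathbb R\to\mathbb R$ satisfy $f'(x)=\int e^{isx}\,d\mu(s)$, where the complex measure $\mu$ has total variation at most $\ell$. Then $\|[f(A),f(B)]\|\le\ell^2$ for all $A,B\in\mathcal C$.*

*Proof.* Differentiating $e^{isA}Me^{-isA}$ shows that $\|[e^{isA},M]\|\le|s|\,\|[A,M]\|$ for every matrix $M$. Since $f(x)=f(0)+\int(e^{isx}-1)(is)^{-1}d\mu(s)$, we get $\|[f(A),M]\|\le\ell\|[A,M]\|$. Apply this twice. □

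Let $Y\in\mathbb R^{n\times p}$ now be random, with independent $N(0,X/p)$ columns, so that $\mathbb E\,YY^T=X$. For $\gamma>0$ define
$$m(\gamma)=\mathbb E\operatorname{tr}\big(X\,\mathbf 1_{(-\infty,-\gamma]}(A(Y))\big)\in[0,1].$$
The following lemma shows that $m$ is integrable. This is what frees our bounds from the norms of the $C_i$.

**Lemma 4.** *For all $\gamma>0$ we have $m(\gamma)\le(5/\gamma)^{4/3}$.*

*Proof.* Let $f=1$ on $(-\infty,-\gamma]$ and $f=0$ on $[0,\infty)$, and let $-f'$ be the symmetric tent function of height $2/\gamma$ on $[-\gamma,0]$. A centred tent function has a nonnegative Fourier transform, so Lemma 3 applies with $\ell=2/\gamma$. Put $\varepsilon=4/\gamma^2$.

Let $Z$ be an independent copy of $Y$, and let $N$ be a positive integer. For $0\le j<N$ put $\theta_j=\pi j/N$ and
$$Y_j=Y\cos\theta_j+Z\sin\theta_j,\qquad Z_j=Z\cos\theta_j-Y\sin\theta_j,$$
$$F_j=f(A(Y_j)),\qquad W_j=F_j^2Z_j.$$
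Each pair $(Y_j,Z_j)$ has the law of $(Y,Z)$. Thus the number
$$u=\mathbb E\|F_jZ_j\|_F^2=\mathbb E\langle W_j,Z_j\rangle=\mathbb E\operatorname{tr}(XF_j^2)$$
does not depend on $j$. We have $m(\gamma)\le u\le1$ and $\mathbb E\|W_j\|_F^2\le u$. We may assume that $u>0$.

By Lemma 2, $F_jY_j=0$. Also $Y_j=Y_l\cos(\theta_j-\theta_l)+Z_l\sin(\theta_j-\theta_l)$. It follows that
$$[F_j,F_l]Y_j=\sin(\theta_j-\theta_l)\,F_jF_lZ_l.$$
So $\mathbb E\|F_jF_lZ_l\|_F^2\le\varepsilon^2/\sin^2(\theta_j-\theta_l)$ for $j\ne l$. The identity
$$\langle W_j,W_l\rangle=\langle F_lF_jZ_j,\,F_jF_lZ_l\rangle+\langle F_jZ_j,\,[F_j,F_l]F_lZ_l\rangle$$
then gives
$$|\mathbb E\langle W_j,W_l\rangle|\le\frac{\varepsilon^2}{\sin^2(\theta_j-\theta_l)}+\varepsilon u\qquad(j\ne l).\tag{5}$$

On the other hand,
$$Nu=\mathbb E\Big\langle\sum_jW_j\cos\theta_j,\,Z\Big\rangle-\mathbb E\Big\langle\sum_jW_j\sin\theta_j,\,Y\Big\rangle.$$
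We apply the Cauchy–Schwarz inequality, then (5) and the identity $\sum_{l=1}^{N-1}\sin^{-2}(\pi l/N)=(N^2-1)/3$. This yields
$$N^2u^2\le2\sum_{j,l}\cos(\theta_j-\theta_l)\,\mathbb E\langle W_j,W_l\rangle\le2Nu+2N^2\varepsilon u+\tfrac23N^3\varepsilon^2.$$
Choose $N=\lceil4/u\rceil\le5/u$. Then
$$u^3\le4\varepsilon u^2+7\varepsilon^2\le4\varepsilon u^{3/2}+7\varepsilon^2.$$
Hence $u^{3/2}\le6\varepsilon<25/\gamma^2$. □

We obtain a stable form of Theorem 1(ii).

**Theorem 3.** *For all $r$ and $p$ we have $\Gamma(r,p)\le20$. In particular, if* (2) *holds and $\max_ix^TC_ix\ge0$ for all $x$, then some $C\in\mathcal C$ satisfies $C\succeq-20\sqrt\delta\,I$.*

*Proof.* By Lemma 4,
$$\max_i\operatorname{tr}(C_iX)\ge\mathbb E\operatorname{tr}(XA(Y))\ge-\int_0^\infty m(\gamma)\,d\gamma\ge-5-\int_5^\infty(5/\gamma)^{4/3}d\gamma=-20.$$
Now use (4). □

For large $p$, a single column of $Y$ has little influence on a bounded function of $A(Y)$. This leads to the constant of Theorem 2(ii).

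**Lemma 5.** *For all $r$ and $p$ we have $\Gamma(r,p)\le\sqrt2+42\,p^{-1/14}$.*

*Proof.* Let $R>0$ and $f(x)=R\arctan(x/R)$. Then $|f|<2R$. Since $f'$ is the characteristic function of a Laplace distribution, Lemma 3 applies with $\ell=1$. Put
$$F=f(A(Y)),\qquad M=\mathbb EF,\qquad a=\mathbb E\langle Y,FY\rangle,\qquad b=\operatorname{tr}(XM).$$
Lemma 2 gives $a\ge0$.

Write $Y=p^{-1/2}(\xi_1,\dots,\xi_p)$, and define
$$G_j(x)=\mathbb E(F\mid\xi_j=x),\qquad G(x)=\frac1p\sum_jG_j(x),\qquad D(x)=G(x)-M.$$
The values of $G$ are averages of matrices $f(A)$ with $A\in\mathcal C$. Thus $\|[G(x),G(x')]\|\le1$ and $\|D(x)\|\le4R$.

Let $\xi,\eta$ be independent $N(0,X)$ vectors. Then $\mathbb E\,\xi^TD(\xi)\xi=a-b$. For a fixed vector $z$, the random vectors $(G_j(\xi_j)-M)z$ are the projections of $Fz$ on mutually orthogonal subspaces of $L^2$. Bessel's inequality and convexity give $\mathbb E\|D(\xi)z\|^2\le4R^2\|z\|^2/p$. Hence
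$$\mathbb E\|D(\xi)\eta\|^2\le4R^2/p.\tag{6}$$

Put $\xi'=(\xi+\eta)/\sqrt2$ and $\eta'=(\eta-\xi)/\sqrt2$. These are again independent $N(0,X)$ vectors, and $\xi^TS\eta=\xi'^TS\eta'$ for every skew-symmetric $S$. Therefore both $\xi^T[M,D(\xi)]\eta$ and $\xi^T[M,D(\xi')]\eta$ have mean zero. Set
$$v=D(\xi)\xi,\qquad v'=D(\xi')\xi',\qquad w=D(\xi)\eta,\qquad w'=D(\xi')\eta'.$$
Then
$$1\ge\mathbb E\,\xi^T[G(\xi),G(\xi')]\eta=\mathbb E\,\xi^T[D(\xi),D(\xi')]\eta=\frac1{\sqrt2}\,\mathbb E\big(\langle v,v'+w'\rangle-\langle v'-w',w\rangle\big).$$
The $L^2$ norms of $v$ and $v'$ are at most $4R$. With (6) this gives
$$\mathbb E\langle v,v'\rangle\le\sqrt2+20R^2p^{-1/2}.$$

Let $v_k$ be the component of degree $k$ in the Hermite expansion of $v$ as a function of $\xi$. The vectors $\xi$ and $\xi'$ have correlation $2^{-1/2}$, and $\mathbb E\|\xi\|^2=1$. So
$$\mathbb E\langle v,v'\rangle=\sum_{k\ge0}2^{-k/2}\,\mathbb E\|v_k\|^2\ge2^{-1/2}\big(\mathbb E\langle\xi,v\rangle\big)^2=2^{-1/2}(a-b)^2.$$
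Since $a\ge0$, we conclude that $b\ge-(2+29R^2p^{-1/2})^{1/2}$.

It remains to remove $f$. We have $f(x)\le x$ for $x\ge0$, and $f(x)=x+\int_0^{|x|}\gamma^2(R^2+\gamma^2)^{-1}d\gamma$ for $x<0$. By Lemma 4,
$$b-\mathbb E\operatorname{tr}(XA(Y))\le\int_0^\infty\min\{1,\gamma^2/R^2\}\,(5/\gamma)^{4/3}d\gamma\le31R^{-1/3}.$$
Take $R=p^{3/14}$ and use (4). □

To match Theorem 2(i) we use second order optimality conditions for a barrier function. Inverse power barriers, and the device of setting aside the heaviest constraints, come from work on sparsification and discrepancy [2, 4, 15]. The comparison of a sum with its crossed version in (12) is suggested by [1]. The additional difficulty here is that only the commutators are bounded.

**Lemma 6.** *Let $q\ge16$ be an integer, let $p\ge3q$, and put $L=\max\{4,\ln(r/q^2)\}$. Then $\Gamma(r,p)\le195\sqrt L/q$.*

*Proof.* Put $\lambda=\sqrt L/q$. Split $X=X_0+X_1$ spectrally, with $X_0$ carrying the eigenvalues greater than $1/q$. Then $\operatorname{rank}X_0<q$ and $0\preceq X_1\preceq I/q$. Let $\rho=\operatorname{tr}X_1$. If $\rho=0$, then $\max_i\operatorname{tr}(C_iX)\ge0$ by (H$_p$). So assume that $\rho>0$.

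*Step 1. Choice of the combination.* For $Y\in\mathbb R^{n\times2q}$ with $\|Y\|_F^2=\rho$, let $g_i(Y)=\operatorname{tr}\big(C_i(X_0+YY^T)\big)$. By (H$_p$), $\max_ig_i(Y)\ge0$. Minimize
$$\Phi(\nu,Y)=\nu+\frac{\lambda}{(L-1)q^2}\sum_{i=1}^r\Big(\frac{\lambda}{\nu-g_i(Y)}\Big)^{L-1}$$
over these $Y$ and $\nu>\max_ig_i(Y)$. The sublevel sets are compact, so a minimizer $(\nu,Y)$ exists.

Put $z_i=\nu-g_i(Y)$ and $t_i=q^{-2}(\lambda/z_i)^L$. Stationarity in $\nu$ gives $\sum_it_i=1$. Since $\nu>0$, concavity gives
$$\sum_it_ig_i(Y)\ge-\sum_it_iz_i=-\lambda q^{-2/L}\sum_it_i^{1-1/L}\ge-\lambda(r/q^2)^{1/L}\ge-e\lambda.$$
Let $B_i=C_i-\rho^{-1}\langle Y,C_iY\rangle I$ and $A=\sum_it_iB_i$. The $B_i$ have the same commutators as the $C_i$, and
$$\sum_it_i\operatorname{tr}(C_iX)=\sum_it_ig_i(Y)+\operatorname{tr}(AX_1)\ge-e\lambda+\operatorname{tr}(AX_1).\tag{7}$$

Replacing $Y$ by $\sqrt\rho\,(Y+sW)/\|Y+sW\|_F$ increases $g_i$ by
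$$\rho\,\frac{2s\langle B_iY,W\rangle+s^2\langle W,B_iW\rangle}{\|Y+sW\|_F^2}.$$
With $d_i=2Lt_i/z_i$, the first and second order conditions therefore read
$$AY=0,\qquad\langle W,AW\rangle+\sum_id_i\langle B_iY,W\rangle^2\ge0\quad\text{for all }W.\tag{8}$$

As $\Phi$ depends on $Y$ only through $YY^T$, we may take the columns of $Y$ to be orthogonal. Let $V=(v_1,\dots,v_q)$ consist of the $q$ shortest columns. Then $\|V\|^2\le1/q$ and $\|V\|_F\le1$. Moreover, (8) holds with $V$ in place of $Y$ and $W\in\mathbb R^{n\times q}$.

Suppose that $1\le k\le q$ and that $A$ has $k$ eigenvalues not exceeding $-\gamma<0$. We claim that
$$\gamma\le48\lambda(q/k)^{3/4}.\tag{9}$$

*Step 2. Consequences of the second order condition.* Let $u_1,\dots,u_k$ be corresponding orthonormal eigenvectors, and let $P$ be the projection on their span. The space $\mathcal U=\{E\in\mathbb R^{n\times q}\mid PE=E\}$ has the orthonormal basis $E_{aj}=u_ae_j^T$, where $a\le k$ and $j\le q$. Since $A\preceq A_+-\gamma P$, (8) gives
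$$\gamma\|PW\|_F^2\le\|A_+^{1/2}W\|_F^2+\sum_id_i\langle B_iV,W\rangle^2.$$
Hence there is a linear contraction $\mathbb R^{n\times q}\times\mathbb R^r\to\mathcal U$ that sends $\big(A_+^{1/2}W,(\sqrt{d_i}\langle B_iV,W\rangle)_i\big)$ to $\sqrt\gamma\,PW$ for every $W$. Its adjoint $E\mapsto(S(E),w(E))$ is a contraction satisfying
$$G(E)V=\sqrt\gamma\,E-A_+^{1/2}S(E),\qquad\text{where }G(E)=\sum_iw_i(E)\sqrt{d_i}\,B_i.\tag{10}$$

The set $J=\{i\mid t_i>2/(kq)\}$ has fewer than $kq/2$ elements. Let $\Pi$ be the orthogonal projection of $\mathcal U$ on the subspace where $w_i(E)=0$ for all $i\in J$. Then $\operatorname{tr}\Pi\ge kq/2$. Put $G_{aj}=G(\Pi E_{aj})$. Thus
$$G_{aj}=\sum_{i\notin J}\Omega_{aj,i}\sqrt{d_i}\,B_i$$
for a matrix $\Omega$ with $\|\Omega\|\le1$. For $i\notin J$ we have $1/z_i=\lambda^{-1}(q^2t_i)^{1/L}\le\lambda^{-1}(2q/k)^{1/4}$. As $L=q^2\lambda^2$, this gives
$$\sigma:=\sum_{i\notin J}d_i\le3q^2\lambda(q/k)^{1/4}.\tag{11}$$

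*Step 3. Use of the commutators.* Consider the identity
$$\sum_a\Big\|\sum_jG_{aj}v_j\Big\|^2=\sum_{a,j,l}\langle G_{al}v_j,G_{aj}v_l\rangle+\sum_{a,j,l}v_j^T[G_{aj},G_{al}]v_l.\tag{12}$$
By (10) and $PA_+^{1/2}=0$, we have $\sum_{a,j}u_a^TG_{aj}v_j=\sqrt\gamma\operatorname{tr}\Pi$. The Cauchy–Schwarz inequality then shows that the left side of (12) is at least $\gamma kq^2/4$.

The last sum in (12) consists of $kq^2$ distinct entries of the matrices $V^T[G_{aj},G_{bl}]V$. Since $\|\Omega\otimes\Omega\|\le1$,
$$\sum_{a,j,b,l}\|V^T[G_{aj},G_{bl}]V\|_F^2\le\sum_{i,i'\notin J}d_id_{i'}\|V^T[B_i,B_{i'}]V\|_F^2\le\sigma^2/q.$$
So that sum is at most $\sigma\sqrt{kq}$.

The first sum on the right of (12) is at most $\sum_{a,j}\|G_{aj}V\|_F^2$. Let $Q$ be the spectral projection of $A$ for the eigenvalues greater than $\tau=\gamma q/16$. The two terms of $G(E)V$ in (10) lie in orthogonal spectral subspaces of $A$. Hence
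$$\|(I-Q)G_{aj}V\|_F^2\le\gamma+\tau\le\gamma q/8.$$
Since $AV=0$, we also have
$$\sum_{a,j}\|QG_{aj}V\|_F^2\le\tau^{-2}\sum_{a,j}\|[A,G_{aj}]V\|_F^2\le\tau^{-2}\sum_{i\notin J}d_i\|[A,B_i]V\|_F^2\le\sigma/\tau^2.$$

Inserting these estimates in (12), we find
$$\frac{\gamma kq^2}{8}\le\sigma\sqrt{kq}+\frac{256\,\sigma}{\gamma^2q^2}.$$
Thus either $\gamma\le16\sigma k^{-1/2}q^{-3/2}$ or $\gamma^3\le4096\,\sigma/(kq^4)$. By (11), the first alternative gives (9). By (11) and $q^{-2}\le\lambda^2$, the second gives $\gamma\le24\lambda(q/k)^{1/12}$, which also implies (9).

*Step 4. Conclusion.* In an eigenbasis of $A$, the diagonal entries of $X_1$ lie in $[0,1/q]$ and have sum at most $1$. So $\operatorname{tr}(A_-X_1)$ is at most $1/q$ times the sum of the $\min\{q,n\}$ largest eigenvalues of $A_-$. By (9),
$$\operatorname{tr}(AX_1)\ge-\frac{48\lambda}{q}\sum_{k=1}^q(q/k)^{3/4}\ge-192\lambda.$$
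The lemma follows from (7) and (4). □

Together, the examples and the upper bounds give the main result.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $p\ge1$ and $r\ge16p^2$,*
$$c\min\bigg\{1,\frac{\sqrt{\ln(r/p^2)}}{p}\bigg\}\le\Gamma(r,p)\le\min\bigg\{20,\frac{1200\sqrt{\ln(r/p^2)}}{p}\bigg\}.\tag{13}$$
*Moreover, for every $p\ge1$,*
$$\sqrt2\le\sup_r\Gamma(r,p)\le\min\big\{20,\ \sqrt2+42\,p^{-1/14}\big\}.\tag{14}$$

*Proof.* The lower bounds are Theorem 2. The upper bound in (14) follows from Theorem 3 and Lemma 5. For $p<48$, Theorem 3 also gives the upper bound in (13). For $p\ge48$, apply in addition Lemma 6 with $q=\lfloor p/3\rfloor\ge p/4$, noting that $L\le2\ln(r/p^2)$. □

*Remark 2.* By (13), as $r\to\infty$, passing to $p$-fold direct sums makes the worst error $o(\sqrt\delta)$ if and only if $p/\sqrt{\ln r}\to\infty$. For $p>\sqrt r/4$ this uses that $\Gamma$ is nonincreasing in $p$.

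Theorem 3 also shows that almost commuting matrices have an almost convex joint numerical range.

**Theorem 5.** *Let $C_1,\dots,C_r$ be symmetric matrices satisfying* (2), *and let*
$$\mathcal W=\{(x^TC_1x,\dots,x^TC_rx)\mid\|x\|=1\}.$$
*Every point of the convex hull of $\mathcal W$ is within $20\sqrt\delta$ of $\mathcal W$ in the maximum norm. The same holds for Hermitian matrices and complex unit vectors.*

*Proof.* A point $y$ of the convex hull has coordinates $y_i=\operatorname{tr}(C_iX)$ for some $X\in\mathcal D$. Let $\beta$ be its distance from $\mathcal W$. The $2r$ matrices $\pm(C_i-y_iI)-\beta I$ satisfy (H$_1$) and (2). Each of their convex combinations $C$ has $\operatorname{tr}(CX)=-\beta$. By Theorem 3, $\beta\le20\sqrt\delta$. In the Hermitian case, identify $\mathbb C^n$ with $\mathbb R^{2n}$. This changes neither the range nor the norms of the commutators. □

We have not determined the order of $\Gamma(r,p)$ for $(p+1)(p+2)/2\le r<16p^2$, nor the exact value of $\sup_r\Gamma(r,p)$ for any fixed $p$. In view of (14), it is natural to ask whether the projections of Theorem 2(ii) are already extremal for $p=1$, that is, whether the constant $20$ in Theorem 3 can be replaced by $\sqrt2$.

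## References

1. Bandeira, A.S., Boedihardjo, M.T., van Handel, R. (2023): Matrix concentration inequalities and free probability. Invent. Math. **234**, 419–487
2. Bansal, N., Laddha, A., Vempala, S. (2022): A unified approach to discrepancy minimization. In: Proceedings of APPROX/RANDOM 2022
3. Barvinok, A.I. (1995): Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202
4. Batson, J., Spielman, D.A., Srivastava, N. (2012): Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721
5. Chen, X., Yuan, Y. (1999): A note on quadratic forms. Math. Program. **86**, 187–197
6. Crouzeix, J.P., Martínez-Legaz, J.E., Seeger, A. (1995): An alternative theorem for quadratic forms and extensions. Linear Algebra Appl. **215**, 121–134
7. Davidson, K.R. (1985): Almost commuting Hermitian matrices. Math. Scand. **56**, 222–240
8. Gluskin, E.D. (1989): Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR-Sb. **64**, 85–96
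9. Haeser, G. (2017): An extension of Yuan's lemma and its applications in optimization. arXiv:1704.01109
10. Kachkovskiy, I., Safarov, Y. (2016): Distance to normal elements in C\*-algebras of real rank zero. J. Am. Math. Soc. **29**, 61–80
11. Lin, H. (2024): Almost commuting self-adjoint operators and measurements. arXiv:2401.04018
12. Matoušek, J. (2002): *Lectures on Discrete Geometry*. Springer, New York
13. Müller, V., Tomilov, Y. (2020): In search of convexity: diagonals and numerical ranges. arXiv:2010.09129
14. Pataki, G. (1998): On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358
15. Pesenti, L., Vladu, A. (2022): Discrepancy minimization via regularization. arXiv:2211.05509
16. So, A.M.-C., Ye, Y., Zhang, J. (2008): A unified theorem on SDP rank reduction. Math. Oper. Res. **33**, 910–920
17. Song, M., Xia, Y. (2021): Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications. arXiv:2108.08517
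18. Yuan, Y. (1990): On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63
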